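# The Simplified Individual Secrecy Scheme Is Optimal When the Eavesdropper Strictly Dominates One Receiver, but No Finite-Letter Extension Is Optimal for All Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how far the simplified coding scheme of Tan, Ong and Asadi can be improved. The setting is the finite-alphabet two-receiver broadcast channel with complementary receiver side information, under weak individual secrecy. Let $\eta$ be the least constant such that $I(V;Y_2)\le\eta I(V;Z)$ for every auxiliary $V$, where $Y_2$ and $Z$ are the outputs at receiver 2 and at the eavesdropper. For $\eta<1$, we determine the capacity region with no assumption on receiver 1. The scheme is then optimal, and only its one-time pad and one Wyner layer are needed. The condition cannot be relaxed to $\eta\le1$: on an explicit channel with $\eta=1$, coding over two letters is strictly better. Finally, for every $k$, there are channels with $\eta$ arbitrarily close to 1 on which the $k$-letter extension of the scheme misses the capacity region by a scaling factor arbitrarily close to 2. No larger factor is possible.

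## I. Introduction

### A. Background

Individual secrecy requires that an eavesdropper learn almost nothing about each message taken separately. When each of two receivers knows the message requested by the other, three techniques are available. The transmitter may send the XOR of two message segments as a one-time pad [4]. It may hide a segment with local randomness, as in Wyner secrecy coding [5], [6]. It may also let each message serve as the randomness that hides the other, as in Carleial–Hellman secrecy coding [7].

Chen, Koyluoglu and Sezgin [2] gave a general superposition-Marton scheme for this channel. Tan, Ong and Asadi [1] used Carleial–Hellman coding to remove one message split and one random component without changing the rate region.

The region is known to be optimal when the eavesdropper is stronger than both receivers, weaker than both, or deterministic [2], [3]. We consider the mixed case, in which the eavesdropper is stronger than one receiver and need not be comparable with the other. We ask whether more of the scheme can be removed, and how much another scheme could gain.

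### B. Contributions

All results concern finite alphabets and vanishing leakage rate. They are organized by the coefficient $\eta$ of the abstract.

1. **For $\eta<1$, the scheme cannot be improved.** Theorem 1 gives a single-letter capacity region for an arbitrary channel to receiver 1. The Carleial–Hellman and Marton components are redundant. The converse extracts from any good code a variable that plays the role of the one-time pad signal.

2. **At $\eta=1$, optimality can fail.** Theorem 2 gives a channel on which $Y_2$ is a physically degraded version of $Z$, and a two-letter code lies outside the region of [1], [2].

3. **Arbitrarily near $\eta=1$, any fixed block extension can fail by the largest possible factor.** Theorem 3 and Corollary 2 show that the worst-case scaling gap of the $k$-letter region is exactly 2 for every $k$. The worst-case ratio of sum rates is at least $4/3$. The channels depend on $k$, but their alphabets depend only on the desired accuracy.

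The better codes in Theorems 2 and 3 use no encoder randomness.

### C. Paper Organization

Section II describes the model. Section III recalls the existing region and the known tools that we use. Section IV proves the three results. Section V discusses their scope.

## II. System Model

Logarithms are to base 2. We write $X_a^b=(X_a,\dots,X_b)$, $X^b=X_1^b$, and $X_S$ for the coordinates indexed by a set $S$. For $i\in\{1,2\}$, let $\hat\imath=3-i$. All auxiliary random variables are finite, and are conditionally independent of the channel outputs given the channel input.

The channel $p(y_1,y_2,z|x)$ is memoryless and has finite alphabets. The messages $M_1,M_2$ are independent and uniform, and $M=(M_1,M_2)$.

*Definition 1:* A code of length $n$ consists of a possibly randomized encoder $M\mapsto X^n$ and two decoders. Decoder $i$ estimates $M_i$ from $(Y_i^n,M_{\hat\imath})$. A pair $(R_1,R_2)$ is achievable if some sequence of codes with $n\to\infty$ has vanishing error probabilities and satisfies
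$$\tfrac1nH(M_i)\to R_i,\qquad \tfrac1nI(M_i;Z^n)\to0,\qquad i=1,2.$$
The capacity region $\mathcal C$ is the set of achievable pairs. It is closed, by a diagonal argument.

We allow randomized encoders because the schemes of [1], [2] use them.

*Definition 2:* The coefficient $\eta\in[0,\infty]$ is the least constant such that $I(V;Y_2)\le\eta I(V;Z)$ for all $p(v,x)$. The eavesdropper *strictly dominates* receiver 2 if $\eta<1$.

Thus $\eta\le1$ says that $Z$ is less noisy than $Y_2$. Strict domination holds, for example, when $Y_2$ is obtained from $Z$ through a transition matrix with a strictly positive column. In that case $Y_2$ can be simulated from a randomly erased version of $Z$.

Every sequence of codes achieving $(R_1,R_2)$ satisfies
$$I(M;Y_i^n)\ge nR_i-o(n),\qquad I(M;Z^n)\le nR_i+o(n),\qquad i=1,2.\tag{1}$$
The first bound follows from Fano's inequality. The second follows from $I(M;Z^n)\le I(M_{\hat\imath};Z^n)+H(M_i)$.

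## III. Related Works

The scheme of [1] places a one-time pad in a cloud center $U$, and Carleial–Hellman coding in a common satellite $V$. Two private satellites $V_1,V_2$ use Wyner coding and are joined by Marton coding.

Its region $\mathcal R$ (see [1] and [2, Theorem 9]) is the closure of the set of nonnegative pairs satisfying, for $i=1,2$,
$$R_i\le I(V,V_i;Y_i)-I(V_i;Z|V),\tag{2}$$
$$\max\{0,R_i-R_{\hat\imath}\}\le I(V,V_i;Y_i|U)-I(V,V_i;Z|U).\tag{3}$$
The distribution ranges over all $p(u)p(v|u)p(v_1,v_2|v)p(x|v_1,v_2)$ subject to
$$I(V_1;V_2|V,Z)\le0,\qquad I(V_i;Y_i|V)\ge I(V_i;Z|V),\quad i=1,2.\tag{4}$$

We have rewritten the expressions of [1] by the chain rule. We read all inequalities as non-strict, since the strict form of the first condition in (4) can never hold. Our upper bounds on $\mathcal R$ never use (4), so they remain valid if it is dropped.

Let $\mathcal R_k$ be the region $\mathcal R$ of the $k$-fold product channel, divided by $k$. Product distributions show that $\mathcal R\subseteq\mathcal R_k$.

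The closest capacity results are the following. Chen et al. [2] treat an eavesdropper that is degraded with respect to both receivers, the reverse ordering, and a deterministic eavesdropper. Mansour, Schaefer and Boche [3] treat two receivers that are both more capable than the eavesdropper, and an eavesdropper that is less noisy than both. Theorem 1 needs a comparison with only one receiver. We claim no novelty for its special case of a fully degraded chain.

Inner bounds are known to be suboptimal in related problems without secrecy. Nair and Yazdanpanah [8] improved three-receiver superposition coding by coding over two letters of an erasure-type channel, and Theorem 2 follows that general strategy. Huang, Liu and Liu [9] showed that Marton's inner bound is suboptimal.

We use two known facts, with short proofs for completeness. The first combines the Csiszár–Körner identity [6] with tensorization of the less noisy order (see [10], [11]).

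**Lemma 1.** Let $A^n,B^n$ be outputs of a memoryless channel, with $(M,T)\to X^n\to(A^n,B^n)$. Put $U_j=(T,A^{j-1},B_{j+1}^n)$. Then
$$I(M;B^n|T)-I(M;A^n|T)=\sum_{j=1}^n\big[I(M;B_j|U_j)-I(M;A_j|U_j)\big].\tag{5}$$
If $A$ is less noisy than $B$, then $I(M;B^n|T)\le I(M;A^n|T)$.

*Proof of Lemma 1:* The $j$th term equals $I(M;A^{j-1},B_j^n|T)-I(M;A^j,B_{j+1}^n|T)$, so the sum telescopes. Since $(M,U_j)\to X_j\to(A_j,B_j)$, the less noisy assumption makes every term nonpositive. ∎

The second fact is the pad and Carleial–Hellman part of the scheme of [1]. We need its equality cases.

**Lemma 2.** Fix $p(u,x)$ with $c=I(X;Z|U)>0$, and fix $r\ge0$. Deterministic encoders achieve every pair satisfying
$$r+c\le R_i\le\min\{I(X;Y_i),\;r+I(X;Y_i|U)\},\qquad i=1,2.$$

*Proof of Lemma 2:* Take $0<\epsilon<c$. Form $M_i$ from a first segment of rate $r$, a segment $M_i'$ of rate $c-\epsilon$, and a segment $M_i''$ of rate $R_i-r-c$. Let $W$ be the XOR of the two first segments. Draw a superposition codebook with cloud centers $u^n(W)$ and satellites $x^n(W,M_1',M_1'',M_2',M_2'')$. Both receivers decode reliably by the packing lemma [12].

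Given all other indices, the eavesdropper could decode $M_2'$. Hence, on average over codebooks,
$$I(M_1;Z^n)\le I(M_1',M_1'',M_2'';Z^n|W)\le nc-n(c-\epsilon)+o(n).$$
The same bound holds for $M_2$. Select a good codebook and let $\epsilon\to0$. ∎

## IV. Limits of the Simplified Scheme

### A. The Capacity Region Under Strict Domination

For a distribution $p(u,v,x)$, put $G=I(V;Y_1|U)-I(V;Z|U)$. Let $\mathcal R^{\rm pad}$ be the set of nonnegative pairs satisfying
$$0\le R_1-R_2\le G,\qquad R_1\le I(U;Y_1)+G,\qquad R_2\le I(U;Y_2)\tag{6}$$
for some $p(u,v,x)$. Choosing the four auxiliaries of Section III as $(U,U,(U,V),U)$ shows that $\mathcal R^{\rm pad}\subseteq\mathcal R$.

**Theorem 1.** If $\eta<1$, then $\mathcal C=\mathcal R^{\rm pad}$, whatever the channel to receiver 1. It suffices to take $|\mathcal U|\le|\mathcal X|+2$ and $|\mathcal V|\le|\mathcal X|$.

Strict domination will imply that the eavesdropper's information about $M$ survives random erasures. The next lemma turns this into a variable $T$ that is independent of the channel noise and carries essentially the same information about $M$ as $Z^n$ does. Write $\omega(\tau)=h_{\rm b}(\tau)+\tau\log|\mathcal Z|$, where $h_{\rm b}$ is the binary entropy function.

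**Lemma 3.** Let $M\to X^n\to Z^n$, with a memoryless channel from $X^n$ to $Z^n$. Let $S$ contain each index independently with probability $\theta<1$, independently of all other variables. Suppose that
$$I(M;Z^n|Z_S,S)\le n\delta .$$
Let $\ell$ be a positive integer with $\tau=\sqrt{\ell\delta/(1-\theta)}\le1/2$. Then there is a finite $T$ with $(M,T)\to X^n\to Z^n$ such that
$$I(M;Z^n|T)\le n\Big(\frac{\log|\mathcal Z|}{\ell}+\omega(\tau)\Big),\qquad I(M;T|Z^n)\le2n\,\omega(\tau).\tag{7}$$

*Remark:* This is an approximate relative of the double Markovity lemma [13], whose hypotheses are exact. Conditioning on extra samples to remove dependence is in the spirit of Montanari's pinning argument [14]. Han-type and transportation inequalities also appear together in Austin's work on decompositions of measures [15].

*Proof of Lemma 3:* Pass $X^n$ through an independent copy of the eavesdropper's channel to obtain $\tilde Z^n$. Given $(M,X^n,\tilde Z^n)$, draw $M^{(1)},\dots,M^{(\ell)}$ independently from the posterior $p(m|\tilde Z^n)$. Set $T=(M^{(1)},\dots,M^{(\ell)})$. By construction,
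$$I(T;M,X^n|\tilde Z^n)=0.\tag{8}$$

*Step 1: $T$ captures what $\tilde Z^n$ says about $M$.* Put $M^{(\ell+1)}=M$. The $\ell+1$ samples are conditionally i.i.d. given $\tilde Z^n$, and hence exchangeable. Therefore
$$I(M^{(a)};\tilde Z^n|M^{(1)},\dots,M^{(a-1)})=H(M^{(a)}|M^{(1)},\dots,M^{(a-1)})-H(M|\tilde Z^n)$$
is nonincreasing in $a$. These $\ell+1$ terms sum to at most $H(\tilde Z^n)$. The last one thus satisfies
$$I(M;\tilde Z^n|T)\le n\log|\mathcal Z|/\ell.\tag{9}$$

*Step 2: $T$ depends little on the noise in $\tilde Z^n$.* Write $\Xi=(M,X^n)$. Using (8), and then conditional independence of the samples,
$$\begin{aligned}
I(T;\tilde Z^n|\Xi,\tilde Z_S,S)&\le H(T|\tilde Z_S,S)-H(T|\tilde Z^n)\\
&\le\sum_{a=1}^{\ell}I(M^{(a)};\tilde Z^n|\tilde Z_S,S)\le\ell n\delta.
\end{aligned}$$
The last step holds because each $(M^{(a)},\tilde Z^n)$ has the law of $(M,Z^n)$.

The coordinates of $\tilde Z^n$ are independent given $\Xi$. So for every fixed set $s$,
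$$\begin{aligned}
I(T;\tilde Z^n|\Xi,\tilde Z_s)&=\sum_{j\notin s}\big[H(\tilde Z_j|\Xi)-H(\tilde Z_j|T,\Xi,\tilde Z_s,\tilde Z^{j-1})\big]\\
&\ge\sum_{j\notin s}I(T;\tilde Z_j|\Xi,\tilde Z^{j-1}).
\end{aligned}$$
The average of the last sum over $S$ is $(1-\theta)I(T;\tilde Z^n|\Xi)$. We conclude that
$$I(T;\tilde Z^n|\Xi)\le n\tau^2.\tag{10}$$

*Step 3: replacing $\tilde Z^n$ by $Z^n$.* Marton's transportation inequality [16] states that any law $Q$ and any product law $P$ on $\mathcal Z^n$ have a coupling in which the expected fraction of unequal coordinates is at most $\sqrt{D(Q\|P)/n}$.

Apply it for each value of $(T,\Xi)$. Take $Q$ to be the conditional law of $\tilde Z^n$, and $P=\prod_jp(z_j|X_j)$, which is the conditional law of $Z^n$. The average divergence is the left side of (10).

By Jensen's inequality, we can therefore couple $(T,\Xi,\tilde Z^n)$ and $(T,\Xi,Z^n)$ so that the two output sequences differ in an expected fraction at most $\tau$ of their coordinates. Fano's inequality, applied coordinatewise, bounds both $H(Z^n|\tilde Z^n)$ and $H(\tilde Z^n|Z^n)$ by $n\omega(\tau)$. In this coupling,
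$$\begin{aligned}
I(M;Z^n|T)&\le I(M;\tilde Z^n|T)+H(Z^n|\tilde Z^n),\\
I(M;T|Z^n)&\le I(M;T|\tilde Z^n)+H(Z^n|\tilde Z^n)+H(\tilde Z^n|Z^n).
\end{aligned}$$
The left sides do not depend on the coupling. Equations (8) and (9) now give (7). ∎

*Proof of Theorem 1:* For achievability, (6) is the reduced scheme of [1] with $V_2=V=U$. Its cloud center carries a pad of rate $R_2$. Its satellite carries the rest of $M_1$, together with randomness of rate just above $I(V;Z|U)$. When $G=0$ or $R_2=0$, the pad alone or the Wyner code alone suffices.

For the converse, take codes achieving $(R_1,R_2)$. Lemma 1 gives $I(M;Y_2^n)\le I(M;Z^n)$, so (1) implies $R_2\le R_1$.

The channel that outputs $Z$ with probability $\eta$, and an erasure otherwise, is less noisy than $Y_2$. Take $S$ as in Lemma 3 with $\theta=\eta$. Lemma 1 gives $I(M;Z_S|S)\ge I(M;Y_2^n)$. By (1),
$$I(M;Z^n|Z_S,S)\le I(M;Z^n)-I(M;Y_2^n)\le n\delta_n$$
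for some positive $\delta_n\to0$.

Apply Lemma 3 with $\ell=\lceil\delta_n^{-1/2}\rceil$. Its construction generates $T$ from $X^n$ independently of all three actual outputs. We obtain $I(M;Z^n|T)=o(n)$ and
$$I(M;T)\le I(M;Z^n)+I(M;T|Z^n)\le nR_2+o(n).$$
Lemma 1 also gives $I(M;Y_2^n|T)=o(n)$.

Define $nG_n=I(M;Y_1^n|T)-I(M;Z^n|T)$. We use (1) together with the general bound
$$I(M;Y_i^n)\le\min\{I(M;T),\,I(T;Y_i^n)\}+I(M;Y_i^n|T).$$
This yields
$$\begin{aligned}
R_1-R_2&\le G_n+o(1),\\
R_1&\le\tfrac1nI(T;Y_1^n)+G_n+o(1),\\
R_2&\le\tfrac1nI(T;Y_2^n)+o(1).
\end{aligned}\tag{11}$$

Let $U_j=(T,Z^{j-1},Y_{1,j+1}^n)$. By (5) and the chain rule,
$$nG_n=\sum_j\big[I(M;Y_{1j}|U_j)-I(M;Z_j|U_j)\big],\qquad I(T;Y_1^n)\le\sum_jI(U_j;Y_{1j}).$$
For receiver 2,
$$I(T;Y_2^n)\le\sum_jI(T,Y_2^{j-1};Y_{2j})\le\sum_jI(T,Z^{j-1};Y_{2j})\le\sum_jI(U_j;Y_{2j}).$$
The middle inequality is Lemma 1 on the first $j-1$ letters, with $Y_{2j}$ in the role of $M$, as in [11].

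Let $Q$ be an independent uniform time index, and set $U=(Q,U_Q)$, $V=M$ and $X=X_Q$. Then (11) gives the upper bounds in (6), up to $o(1)$.

It remains to bound the alphabets by the support lemma [12, Appendix C]. For each $u$, we preserve $p(x|u)$ and the contribution to $G$ with $|\mathcal X|$ values of $V$. We then preserve $p(x)$, $H(Y_1|U)$, $H(Y_2|U)$ and $G$ with $|\mathcal X|+2$ values of $U$. A convergent subsequence of the resulting distributions gives (6) exactly. ∎

The one remaining Wyner layer cannot in general be made deterministic.

**Corollary 1.** Suppose that $\eta<1$ and that distinct inputs $x$ give distinct distributions $p(z|x)$. Then every pair achievable with deterministic encoders has $R_1=R_2$.

*Proof of Corollary 1:* Here $I(X;Z)$ vanishes only at point masses. By compactness, for every $\epsilon>0$ there is a $c_\epsilon$ such that $H(X)\le\epsilon+c_\epsilon I(X;Z)$ for all $p(x)$. With $T$ as above,
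$$nG_n\le H(X^n|T)\le\sum_jH(X_j|T,Z^{j-1})\le n\epsilon+c_\epsilon I(X^n;Z^n|T).$$
For a deterministic encoder, $I(X^n;Z^n|T)=I(M;Z^n|T)=o(n)$. Hence (11) gives $R_1\le R_2$, and we already know that $R_2\le R_1$. ∎

### B. A Counterexample at $\eta=1$

Both of our examples use *subset channels*, whose input is a vector. With probability $w_a$, the output $O$ is $(S,X_S)$ for a uniformly random set $S$ of $a$ coordinates. With the remaining probability it is an erasure.

Write $h_a(T)=H(X_S|S,T)$ for such a set of size $a$. Then
$$I(X;O|T)=\sum_aw_ah_a(T).\tag{12}$$
The quantity $h_a(T)$ is nondecreasing in $a$, and Han's inequality [17] says that $h_a(T)/a$ is nonincreasing. Throughout, put $T_i=(U,V,V_i)$, so that
$$I(V,V_i;O|U)=I(X;O|U)-I(X;O|T_i).\tag{13}$$

Consider the input alphabet $\mathbb F_4^3$ with the following weights.

| Output | $w_1$ | $w_2$ | $w_3$ |
|---|---|---|---|
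| $Y_1$ | 0 | 0 | 3/4 |
| $Y_2$ | 1/2 | 1/2 | 0 |
| $Z$ | 1/2 | 0 | 1/2 |

We obtain $Y_2$ from $Z$ by deleting a random coordinate whenever $Z$ shows all three. Thus $\eta\le1$. Taking $V=X$ uniform on the constant vectors shows that $\eta=1$.

**Theorem 2.** On this channel, every pair in $\mathcal R$ satisfies $2R_1-R_2\le3$. The pair $(49/16,\,3)$ violates this inequality and is achievable with deterministic encoders.

*Proof of Theorem 2:* Degradedness gives $I(V_2;Y_2|V)\le I(V_2;Z|V)$. So (2) and (12) imply
$$R_2\le I(V;Y_2)=I(X;Y_2)-I(X;Y_2|V)\le3-h_1(V).$$
By (12) and (13), nonnegativity of the right side of (3) for $i=2$ gives
$$h_3(U)-h_2(U)\le h_3(T_2)-h_2(T_2)\le h_1(T_2)\le h_1(V).$$
Now use (3) for $i=1$, together with $h_2\le2h_1$ and $h_3\ge h_1$:
$$\begin{aligned}
R_1-R_2&\le\big[\tfrac14h_3(U)-\tfrac12h_1(U)\big]+\big[\tfrac12h_1(T_1)-\tfrac14h_3(T_1)\big]\\
&\le\tfrac14\big[h_3(U)-h_2(U)\big]+\tfrac14h_1(T_1)\\
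&\le\tfrac12h_1(V)\le\tfrac12(3-R_2).
\end{aligned}$$
This proves the first claim.

For the second, let $X^2$ be uniform on $\mathbb F_4^6$, and let $U$ be its coset modulo the $[6,3,4]$ hexacode. This code is maximum distance separable, so any $a$ coordinates have entropy $2\min\{a,3\}$ bits given $U$.

Over two letters, each of $Y_2$ and $Z$ shows two coordinates with probability $1/4$, and at least three otherwise. Receiver 1 sees at least three with probability $15/16$, and none otherwise. Therefore
$$I(X^2;Y_2^2|U)=I(X^2;Z^2|U)=\tfrac{11}2,\qquad I(X^2;Y_1^2|U)=\tfrac{45}8.$$
Also $I(X^2;Y_2^2)=6$ and $I(X^2;Y_1^2)=9$. Lemma 2 with $r=1/2$ achieves $(49/8,\,6)$ per two channel uses. ∎

### C. A Factor of Two at Every Block Length

Theorem 2 suggests applying the scheme to longer blocks. We show that no fixed block length improves its worst-case guarantee.

**Theorem 3.** Fix $\kappa,\epsilon\in(0,1)$. There is an $m$, depending only on $\epsilon$, with the following property. For every $k_0$, there are subset channels $Y_1,Y_2,Z$ on $\{0,1\}^m$ with $\eta\le1+\epsilon$, and a number $t>0$, such that:

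1. For all $k\le k_0$, every pair in $\mathcal R_k$ satisfies
$$\frac{R_2}{t}+(1-\kappa)\frac{R_1-R_2}{\kappa t}\le1+\epsilon.\tag{14}$$
2. Deterministic encoders achieve a pair with $R_2\ge(1-\epsilon)t$ and $R_1-R_2\ge(1-\epsilon)\kappa t$.

*Remark:* The eavesdropper will be a slight perturbation of receiver 2 that occasionally sees a whole letter. On short blocks, this makes the Carleial–Hellman condition costly. Our long code leaves much less than one letter's worth of uncertainty about a vector shared by the whole block. Most of a whole-letter observation is then redundant.

*Proof of Theorem 3:* Choose an integer $d\ge48/\epsilon^2$, and set
$$m=d^5,\qquad p=d^{-4},\qquad\beta=12/d,\qquad t=\frac{d^6}{\kappa N}.$$
The integer $N$ will be chosen large, and in particular $t\le1/2$. Define subset channels by the following weights, where $0\le s\le p$.

| Output | $w_1$ | $w_d$ | $w_m$ |
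|---|---|---|---|
| $Y_1$ | $t$ | $0$ | $\kappa t/m$ |
| $O_s$ | $(1-\kappa)t+s(1-\beta)\kappa t$ | $(1-s)\kappa t/d$ | $s\kappa t/m$ |

Let $Y_2=O_0$ and $Z=O_p$. Each weight of $Z$ is at least $1-p$ times the corresponding weight of $Y_2$. Hence $\eta\le1/(1-p)\le1+\epsilon$. Each output reveals at most $2t$ bits on average, and so is unerased with probability at most $2t$.

*Step 1: the bound on $\mathcal R_k$.* For a $k$-letter input, let $\psi_a(T)$ be the average of $h_a(T)/a$ over the $k$ letters. Put $f=\psi_1-\psi_d+\psi_m$. Han's inequality gives
$$0\le f\le\psi_1\le1.$$
For an output $O$, let $L_O(T)=\frac1k\sum_jI(X_j;O_j|T)$, where $j$ indexes the letters. By (12),
$$\begin{aligned}
L_{Y_2}&=t\big[(1-\kappa)\psi_1+\kappa\psi_d\big],\\
L_{Y_1}-L_Z&=\kappa t\big[(1-p)f+p\beta\psi_1\big],\\
L_Z-L_{Y_2}&=p\kappa t\,[f-\beta\psi_1].
\end{aligned}\tag{15}$$

Subadditivity gives $\frac1kI(X^k;O^k|T)\le L_O(T)$. Keeping only the erasure patterns with exactly one unerased letter gives the lower bound $(1-2t)^{k-1}L_O(T)$. Since $L_O\le2t$,
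$$0\le L_O(T)-\tfrac1kI(X^k;O^k|T)\le4kt^2.\tag{16}$$

Put $e=8kt/\kappa$. We substitute (13), (15) and (16) into (2) and (3) for the $k$-fold channel. Since $L_{Y_1}(T_1)\ge L_Z(T_1)$, inequality (3) for $i=1$ gives
$$\frac{R_1-R_2}{\kappa t}\le f(U)+\beta+e.$$
Nonnegativity of the right side of (3) for $i=2$ gives
$$f(U)\le f(T_2)+\beta+e/p\le\psi_1(T_2)+\beta+e/p.$$
Finally, (2) implies $kR_2\le I(X^k;Y_2^k)-I(X^k;Y_2^k|T_2)$, and hence
$$R_2/t\le1-(1-\kappa)\psi_1(T_2)+e.$$

Together these bound the left side of (14) by $1+2\beta+3e/p$. We have $2\beta\le\epsilon/2$. Choose $N$ so large that $3e/p\le\epsilon/2$ at $k=k_0$. This proves the first claim.

*Step 2: an $N$-letter input.* Let $K=d^6-d^5+2d^4$. Let $U$ consist of independent uniform vectors $g_{j,b}\in\mathbb F_2^K$, for $j\le N$ and $b\le m$. Independently, draw a uniform $\xi\in\mathbb F_2^K$ and independent uniform bits $\alpha_1,\dots,\alpha_N$. Define bit $b$ of letter $j$ by
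$$X_{j,b}=\alpha_j+\langle g_{j,b},\xi\rangle .$$

Let $\rho(v)$ be the expected rank of a uniform binary $v\times K$ matrix. Its increments lie in $[0,1]$. The span of $v$ rows has at most $2^v$ elements, so $\rho(v+1)-\rho(v)\ge1-2^{v-K}$. Summing this bound gives
$$\rho(v+a)-\rho(v)\ge a-1\quad\text{if }v+a\le K,\qquad\min\{v,K\}-1\le\rho(v)\le K.\tag{17}$$

Suppose an output reveals the sets $S_1,\dots,S_N$. Select one revealed bit in each unerased letter. Because of the $\alpha_j$, the selected bits are jointly uniform and independent of $(U,\xi)$. Subtract each selected bit from the other revealed bits of its letter. This leaves
$$\nu=\sum_j(|S_j|-1)^+$$
linear forms in $\xi$, with independent uniform coefficient vectors. Thus
$$I(X^N;O^N|U)=\mathbb E[\text{number of unerased letters}]+\mathbb E\rho(\nu).\tag{18}$$

*Step 3: the receivers' rates.* Put $R_i=\frac1NI(X^N;Y_i^N|U)$. By (17) and (18), $NR_i$ is at most the expected number of revealed bits, and falls short of it by at most $\mathbb E(\nu-K)^++1$.

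For either receiver, $\mathbb E\nu\le d^6\le K+d^5$ and $\operatorname{Var}\nu\le d^6m=d^{11}$. The shortfall is therefore at most
$$d^5+d^{11/2}+1\le3d^{11/2}\le\epsilon N\kappa t.$$
The expected numbers of revealed bits are $N(1+\kappa)t$ for receiver 1 and $Nt$ for receiver 2. Hence
$$(1-\epsilon)t\le R_2\le t,\qquad R_1-R_2\ge(1-\epsilon)\kappa t.$$

*Step 4: the eavesdropper learns less than receiver 2.* Let $J(s)=I(X^N;O_s^N|U)$. Let $\nu'$ be the contribution of $N-1$ letters to $\nu$ under $O_s$. By (18), revealing $a$ bits of the last letter, instead of erasing it, adds
$$\Delta_a=1+\rho(\nu'+a-1)-\rho(\nu')\in[0,a].$$
The $N$ set sizes are i.i.d., with a law that is affine in $s$. Differentiating (18) and using $N\kappa t=d^6$ gives
$$J'(s)=d^6\Big[1-\beta-\frac{\mathbb E\Delta_d}{d}+\frac{\mathbb E\Delta_m}{m}\Big].\tag{19}$$

For $0\le s\le p$, the mean
$$\mathbb E\nu'=(d^6-\kappa t)\Big[1-\frac1d+s\Big(\frac1d-\frac1m\Big)\Big]$$
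is within $d$ of $d^6-d^5$. Also $\operatorname{Var}\nu'\le d^6(d+pm)=2d^7$. So $\mathbb E(\nu'-d^6+d^5)^2\le3d^7$. By Chebyshev's inequality, the event
$$d^4\le K-\nu'\le3d^4$$
has probability at least $1-3/d$.

On this event, (17) gives $\Delta_d\ge d-1$ and $\Delta_m\le3d^4+2\le4d^4$. Consequently
$$\frac{\mathbb E\Delta_d}{d}\ge1-\frac4d,\qquad\frac{\mathbb E\Delta_m}{m}\le\frac7d.$$
Equation (19) now gives $J'(s)\le d^6(11/d-\beta)<0$ on $[0,p]$. Therefore
$$0<I(X^N;Z^N|U)=J(p)<J(0)=NR_2\le NR_1.$$
Since $I(X^N;Y_i^N|U)\le I(X^N;Y_i^N)$, Lemma 2 applies to the $N$-fold channel with $r=0$. This proves the second claim. ∎

**Corollary 2.** For every $k\ge1$,
$$\sup_{\text{channels}}\ \inf\{\lambda>0:\mathcal C\subseteq\lambda\mathcal R_k\}=2.$$
The supremum of the ratio of the sum capacity to the largest sum rate in $\mathcal R_k$, over channels with $\mathcal C\ne\{(0,0)\}$, lies in $[4/3,2]$. For any $\delta>0$, both statements remain true for the class of channels with $\eta\le1+\delta$.

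*Proof of Corollary 2:* At the achievable pair of Theorem 3, the left side of (14) is at least $(1-\epsilon)(2-\kappa)$. Letting $\epsilon,\kappa\to0$ gives the lower bound 2. For $\kappa=2/3$, the left side of (14) equals $(R_1+R_2)/(2t)$, which gives the lower bound $4/3$.

The upper bounds follow from time-sharing. Let $(R_1,R_2)\in\mathcal C$, and assume by symmetry that $R_1\ge R_2$. From (1) and (5),
$$R_2\le C_0:=\max_{p(x)}\min_iI(X;Y_i),\qquad R_1-R_2\le C_s:=\max_{p(v,x)}\big[I(V;Y_1)-I(V;Z)\big].$$
Let $U$ include a fair coin. On one outcome, use an input attaining $C_0$ and include that input in $U$. On the other, use a distribution attaining $C_s$. Then $I(U;Y_i)\ge C_0/2$ for both $i$, and $G=C_s/2$. By (6),
$$\tfrac12(R_1,R_2)\in\mathcal R^{\rm pad}\subseteq\mathcal R_k.\qquad∎$$

## V. Discussions and Conclusion

Under strict domination, the simplification begun in [1] can be carried to a scheme with one pad and one Wyner layer, and no other code does better. The argument also covers additional receivers that know $M_1$ and request $M_2$, provided that the eavesdropper is less noisy than each of them and still strictly dominates receiver 2. Each such receiver $Y$ adds the constraint $R_2\le I(U;Y)$ to (6). The same $T$ and $U_j$ work for all of them, so they need not be ordered among themselves.

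The capacity region can change abruptly at $\eta=1$. Take a binary input and $Y_1=X$. Let $Z$ and $Y_2$ be erasure channels that deliver $X$ with probabilities $1/3$ and $\eta/3$. For $\eta<1$, Theorem 1 gives
$$R_2\le\tfrac13\big(1-H(X|U)\big),\qquad R_1-R_2\le\tfrac23H(X|U),$$
so $R_1+R_2\le2/3$. At $\eta=1$, Lemma 2 achieves $(1,1/3)$, whose sum rate is $4/3$. The Carleial–Hellman layer is thus redundant for every $\eta<1$, but can be essential at $\eta=1$.

Theorems 2 and 3 are existence results, and the scheme remains optimal for many channels with $\eta\ge1$ [2], [3]. In Theorem 3 the rate scale $t$ shrinks as $k_0$ grows, and the factor 2 is approached along rays close to $R_1=R_2$. We have not determined the exact worst-case sum-rate ratio between $4/3$ and 2.
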